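# Integrality of maximum b-matchings and the planarity of networks and Riemannian manifolds, with applications to the roommates problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A metric space has the integrality property if, for every finite set of its points and all degree bounds with an even sum, the fractional maximum b-matching problem with distances as weights has an integer optimal solution. Tamir and Mitchell proved this property for several metrics in the plane. We ask whether it forces planarity. We show that a connected network, with points allowed inside its edges, has the property for all edge lengths if and only if it is planar. Our main result concerns a fixed metric: a smooth, complete, connected Riemannian manifold without boundary has the property if and only if it is homeomorphic to a subset of the 2-sphere. In every other such manifold, each vertex of the fractional perfect matching polytope of a complete graph is the unique optimum for some set of points. In contrast, every closed surface has a polyhedral metric with the integrality property. For the above manifolds we deduce that planarity is equivalent to a six-point inequality, and to the nonemptiness of the core of all roommates games with an even number of players.

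*Keywords:* The b-matching problem; Planarity; Geodesic metrics; The roommates problem

## 1. Introduction

Let $V$ be a finite set of distinct points in a metric space $(X,d)$, and let $G=(V,E)$ be the complete graph on $V$. For a vector $x$ indexed by $E$, write $x(\delta(v))$ for the sum of its components on the edges at $v$. Given positive integers $b_v$, $v\in V$, the *fractional b-matching problem* is

$$\begin{aligned}\text{Maximize}\quad&\sum_{uv\in E}d(u,v)\,x_{uv}\\ \text{s.t.}\quad&x(\delta(v))\le b_v\quad\forall v\in V,\\&x\ge0,\end{aligned}\tag{1}$$

and its dual is

$$\begin{aligned}\text{Minimize}\quad&\sum_{v\in V}b_vz_v\\ \text{s.t.}\quad&z_u+z_v\ge d(u,v)\quad\forall uv\in E,\\&z\ge0.\end{aligned}\tag{2}$$

The integer feasible solutions of (1) are the *b-matchings*. In general their convex hull is obtained only after adding odd set inequalities, as in the work of Edmonds [7]. We say that $X$ has the *integrality property* if (1) has an integer optimal solution for every $V$ and every $b$ with $\sum b_v$ even.

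Tamir and Mitchell [13] proved this property for tree networks, for the rectilinear and Euclidean planes, and for the geodesic metric of a polygonal domain. They also gave six-point counterexamples in $R^3$. The relation between matchings and medians, which was their starting point, was studied further by Fekete and Meijer [8]. A closely related parity phenomenon appears in the work of Bonamy et al. [2], who showed that the complement of two disjoint odd cycles is not an intersection graph of disks.

The result for polygonal domains holds whatever the number and shape of the obstacles, which suggests that its cause is topological. In this paper we consider the converse question, which does not seem to have been raised: does the integrality property force a space to be planar?

In Section 2.1 we record that the property holds for every length space homeomorphic to a subset of the sphere $S^2$. This is essentially the result of [13], and we give a short proof in the form needed later. In Section 2.2 we prove that a connected network has the property for all edge lengths if and only if it is planar.

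Sections 2.3 and 2.4 contain the main result. Let $M$ be a smooth, complete, connected Riemannian manifold without boundary that is not homeomorphic to a subset of $S^2$. We prove that every vertex of the fractional perfect matching polytope of a complete graph is the unique optimum of (1) for some set of points in $M$. Hence, for these manifolds, the integrality property depends only on the topology. Surfaces are the difficult case. The metric is given, so we cannot adjust it as we do edge lengths. Moreover, small convex balls have the integrality property, so no local construction can work.

In Section 3 we show that the hypotheses matter. Every closed surface has a polyhedral metric with the integrality property, and some nonplanar networks have the property for particular edge lengths.

Finally, in Section 4, we apply the results to the roommates game. We also obtain a six-point inequality that characterizes planarity among the above manifolds, in the spirit of the four-point condition for trees [3]. For comparison, deciding whether a finite metric is realized by a planar graph is NP-hard [6].

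## 2. Maximum b-matchings and planarity

### 2.1. Length spaces in the sphere

Let $z$ be feasible for (2). The *slack* of an edge is $\sigma(u,v)=z_u+z_v-d(u,v)$, and the edge is *tight* if its slack is zero. An *obstruction* in $X$ consists of a set $V$, a feasible $z$, and two node disjoint odd cycles $C,D$ of tight edges, such that $\sigma(u,v)>0$ for all nodes $u\in C$, $v\in D$.

The first lemma adapts the odd cycle argument of Fulkerson, Hoffman and McAndrew [9].

**Lemma 1.** *A metric space with no obstruction has the integrality property.*

**Proof.** Let $\sum b_v$ be even, and let $z$ be optimal for (2). Problem (1) has a half-integral optimal solution (see [13]). Choose one, $x$, for which the subgraph $F$ formed by the fractional edges has as few edges as possible. These edges are tight. An unsaturated node has $z_v=0$, so there is at most one such node. Every saturated node has even degree in $F$, and therefore all nodes do.

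Suppose that $F$ has an edge. In each of the following cases we reduce $F$ while preserving feasibility and complementary slackness, which is a contradiction.

If a component of $F$ has an even number of edges, alternately add and subtract $1/2$ along an Euler tour. We may thus assume that every component has an odd number of edges, and hence contains an odd cycle. To *round* an odd cycle at a node $u$ is to alternately subtract and add $1/2$ along it, starting and ending at $u$. This lowers $x(\delta(u))$ by one and preserves the other degrees.

If $F$ has at least two components, take odd cycles in two of them. Since there is no obstruction, a tight edge $uv$ joins these cycles. Round them at $u$ and $v$, and add one to $x_{uv}$.

If $F$ has one component, then $\sum_v x(\delta(v))$ is odd. Thus some node $o$ has $x(\delta(o))\le b_o-1$ and $z_o=0$. Let $uu'$ be an edge of an odd cycle of $F$, with $u\ne o$. Then

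$$z_u+z_{u'}=d(u,u')\le d(u,o)+d(u',o)\le z_u+z_{u'},$$

so $uo$ is tight. Round the cycle at $u$ and add one to $x_{uo}$. □

Given an obstruction, call a path in $X$ from $u\in C$ to $v\in D$ *short* if its length is less than $z_u+z_v$. The next proof combines the usual exchange of intersecting paths (see [4,13]) with a parity argument of van Kampen's type [15].

**Lemma 2.** *Suppose that an obstruction is given, together with a short path $P_{uv}$ for each $u\in C$, $v\in D$. Then the union of these paths has no continuous injection into $S^2$.*

**Proof.** Let $uu'$ and $vv'$ be edges of $C$ and $D$. The paths $P_{uv}$ and $P_{u'v'}$ are disjoint. Otherwise their total length would be at least

$$d(u,u')+d(v,v')=z_u+z_{u'}+z_v+z_{v'}.$$

Suppose that an injection exists. Approximate the images of the paths by piecewise geodesic paths with the same endpoints, keeping the above pairs disjoint. By stereographic projection we may then assume that all the paths lie in the plane.

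For a path $P$ and a point $y$ not on it, let $\omega(P,y)$ be the change in the argument of $P(t)-y$ along $P$. The map $(s,t)\mapsto P_{uv}(s)-P_{u'v'}(t)$ has no zero on the parameter square. Its argument therefore has no net change around the boundary of the square, which gives

$$\omega(P_{uv},v')-\omega(P_{u'v'},v)=\omega(P_{uv},u')-\omega(P_{u'v'},u).\tag{3}$$

Write $D=(v_1,\dots,v_n)$, with indices modulo $n$, and for $u\in C$ put

$$W(u)=\sum_{j=1}^n\big[\omega(P_{uv_j},v_{j+1})-\omega(P_{uv_{j+1}},v_j)\big].$$

Modulo $2\pi$, the $j$th term is $\pi+\arg(u-v_j)-\arg(u-v_{j+1})$. Since $n$ is odd, $W(u)$ is an odd multiple of $\pi$, and in particular is nonzero.

Take (3) for $(v,v')=(v_j,v_{j+1})$, subtract (3) for $(v_{j+1},v_j)$, and sum over $j$. The right hand sides cancel, and we obtain $W(u)+W(u')=0$. Thus the sign of $W$ alternates around the odd cycle $C$, a contradiction. □

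In a *length space* the distance between two points is the infimum of the lengths of the paths joining them, so short paths exist. The two lemmas give the following.

**Theorem 3.** *A length space homeomorphic to a subset of $S^2$ has the integrality property.*

### 2.2. The network problem

Let $\Gamma$ be a finite connected graph with positive edge lengths. Let $A(\Gamma)$ be the set of all points on its edges, with the shortest path metric. In both examples below, $b_v=1$ for all $v$.

**Example 4.** Give the edges of $K_{3,3}$ unit length, and let $V$ be its six nodes. Two nodes are at distance 2 if they are in the same class, and at distance 1 otherwise. Assigning $1/2$ to the six pairs within the classes yields the value 6. No matching has value greater than 5.

**Example 5.** Let $v_0,\dots,v_4$ be the nodes of $K_5$, with indices modulo 5. Give the edge $v_iv_{i+1}$ length 1. Give the edge $v_{i-1}v_{i+1}$ length 2, and let $m_i$ be its midpoint. Let $V$ consist of the ten points $v_i,m_i$. Then $d(v_i,v_{i+2})=2$ and $d(m_i,m_{i+1})=3$. Assigning $1/2$ to these ten pairs yields the value $25/2$.

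All distances are at most 3, and those involving some $v_i$ are at most 2. Hence $z_{v_i}=1$, $z_{m_i}=3/2$ is feasible for (2), and the optimal value is $25/2$. Every matching has an integer value, so none is optimal.

**Theorem 6.** *A finite connected graph $\Gamma$ is planar if and only if $A(\Gamma)$ has the integrality property for every choice of positive edge lengths.*

**Proof.** For planar graphs apply Theorem 3. By Kuratowski's theorem, a nonplanar graph contains a subdivision of $K_{3,3}$ or $K_5$. Give each path of the subdivision the total length prescribed in Example 4 or 5, and give all other edges length 4. The distances between the points of that example are then unchanged. □

### 2.3. The Riemannian problem

Throughout, a *manifold* is a smooth, complete, connected Riemannian manifold without boundary, and $d$ is its geodesic distance. In this subsection a *surface* is such a manifold of dimension two.

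Let $H$ be a graph on $\{1,\dots,n\}$, each component of which is a single edge or an odd cycle. Let $x^H$ equal 1 on the single edges, $1/2$ on the edges of the cycles, and 0 on all other pairs. These vectors are exactly the vertices of the fractional perfect matching polytope of $K_n$ [1]. Our main result is as follows.

**Theorem 7.** *Let $M$ be a manifold that is not homeomorphic to a subset of $S^2$. For every graph $H$ as above there are distinct points $v_1,\dots,v_n\in M$ such that $x^H$ is the unique optimal solution of (1) with $b=(1,\dots,1)$.*

We treat surfaces here and complete the proof in Section 2.4. The plan is to move a triangle so that any two of its positions form an obstruction.

Geodesics have unit speed. A pair of distinct points is *regular* if exactly one minimizing geodesic joins them, and they are not conjugate along it. The ends of a proper subsegment of a minimizing geodesic form a regular pair. The points that form a regular pair with a given point are open and dense. We use the following standard facts (see [12]).

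(F1) Suppose that two distinct points are joined by finitely many minimizing geodesics, and are conjugate along none of them. As the endpoints vary slightly, each of these geodesics extends to a smooth family, and these families contain all the minimizing geodesics. Thus $d$ is locally the minimum of their smooth length functions. The gradient of such a function at either endpoint is the velocity with which the geodesic arrives there.

(F2) At a regular pair, let $Q(\xi,\eta)$ be the mixed second derivative of $d$, where $\xi$ is tangent at the first point and $\eta$ at the second. On a surface,

$$Q(\xi,\eta)=-\lambda\langle\xi,N\rangle\langle\eta,N\rangle,$$

where $N$ is a continuous unit normal along the geodesic and $\lambda>0$. (Here $1/\lambda$ is the final value of the solution of the Jacobi equation $j''+Kj=0$, $j(0)=0$, $j'(0)=1$.) In Euclidean space, $Q(\xi,\eta)=-\langle\xi^\perp,\eta^\perp\rangle/d$, where $\perp$ denotes the component orthogonal to the segment.

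(F3) If a minimizing geodesic from $q$ arrives at $y$ with velocity $w$, then

$$d(q,\exp_y\xi)\le d(q,y)+\langle w,\xi\rangle+O(|\xi|^2).$$

The estimate is uniform in $w$, and in $y$ on compact sets avoiding $q$. (Apply the triangle inequality at the point of the geodesic lying a small fixed distance before $y$.)

A *triangle* is a triple $(u_1,u_2,u_3)$ for which all three triangle inequalities are strict. Its *radii* are the positive numbers determined by $r_i+r_j=d(u_i,u_j)$, $i\ne j$. Let $p_{ij}$ be the velocity with which a minimizing geodesic from $u_j$ arrives at $u_i$. For distinct $i,j,k$ we have $p_{ij}\ne p_{ik}$, since otherwise one of these two geodesics would contain the other.

A *sliding triangle* is a smooth family of triangles $(u_1(t),u_2(t),u_3(t))$, defined for $t$ near 0, such that the pair $(u_1(t),u_3(t))$ is regular and

$$S_{ij}(s,t):=r_i(s)+r_j(t)-d(u_i(s),u_j(t))>0\quad\text{for } i\ne j,\ s\ne t.\tag{4}$$

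**Lemma 8.** *Let $M$ be a surface or a Euclidean space. If $M$ contains a sliding triangle, then the conclusion of Theorem 7 holds for $M$.*

**Proof.** It suffices to find points and a positive feasible solution $z$ of (2) whose tight edges form exactly $H$. By complementary slackness, the optimal solutions of (1) are then the fractional perfect matchings of $H$, and $x^H$ is the only one.

Choose distinct small values of $t$, one for each component of $H$. Take the corresponding triangles, and let $z$ be given by their radii. The slacks between different triangles are positive, by (4) and because $S_{ii}(s,t)$ is close to $2r_i(0)$. The points are distinct: if $u_i(s)=u_i(t)$ with $s\ne t$ and $r_i(s)\le r_i(t)$, then $S_{ij}(s,t)\le0$ for $j\ne i$.

For a component that is a single edge, discard one point of its triangle. It remains to replace triangles, one at a time, by longer odd cycles.

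Consider a triangle $(u_1,u_2,u_3)$ and a required length $2m+1$. Choose $\xi$ at $u_1$ and $\eta$ at $u_3$ such that

$$Q(\xi,\eta)<0,\qquad\langle\xi,p_{13}-p_{12}\rangle>0,\qquad\langle\eta,p_{31}-p_{32}\rangle>0.$$

To do so, satisfy the first inequality using (F2), and then add large positive multiples of $p_{13}$ and $p_{31}$, which leaves $Q$ unchanged. For small $\varepsilon>0$ and $1\le i,j\le m$, put

$$a_i=\exp_{u_1}((i-1)\varepsilon\xi),\qquad c_j=\exp_{u_3}((m-j)\varepsilon\eta).$$

There is a unique choice of $z$ on the odd cycle $(u_2,a_1,c_1,a_2,c_2,\dots,a_m,c_m)$ that makes all its edges tight. As $\varepsilon\to0$, its values at $a_i,u_2,c_j$ tend to $r_1,r_2,r_3$. Hence these values are positive for small $\varepsilon$. So are the slacks among the $a_i$, among the $c_j$, and towards other components. Two kinds of pairs remain.

First consider $\sigma_{ij}=\sigma(a_i,c_j)$. Since $Q(\xi,\eta)<0$, we have the strict Monge inequalities

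$$\sigma_{ij}+\sigma_{i'j'}<\sigma_{ij'}+\sigma_{i'j}\qquad(i<i',\ j<j').$$

Also $\sigma_{ii}=\sigma_{i+1,i}=0$. It follows that $\sigma_{ij}>\sigma_{i+1,j}$ for $i<j$, and that $\sigma_{ij}>\sigma_{i,j+1}$ for $i>j+1$. By induction, every pair $a_ic_j$ outside the cycle has positive slack.

Next, tightness along the cycle gives

$$z_{a_{i+1}}-z_{a_i}=d(a_{i+1},c_i)-d(a_i,c_i)=\varepsilon\langle\xi,p_{13}\rangle+O(\varepsilon^2).$$

Using $\sigma(a_1,u_2)=0$ and (F3), we obtain for $i>1$

$$\sigma(a_i,u_2)\ge(i-1)\varepsilon\langle\xi,p_{13}-p_{12}\rangle-O(\varepsilon^2)>0.$$

The symmetric computation gives $\sigma(c_j,u_2)>0$ for $j<m$. □

The next two lemmas show how to obtain (4) along regular sides.

**Lemma 9.** *Let $u_i(t),u_j(t)$ be smooth curves, and let $r_i(t),r_j(t)$ be smooth functions. Suppose that at $t=0$ the pair $(u_i,u_j)$ is regular, $r_i+r_j=d(u_i,u_j)$, and $Q(u_i',u_j')>0$. Suppose also that for all small $t$*

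$$r_i'=\langle u_i',p_{ij}\rangle,\qquad r_j'=\langle u_j',p_{ji}\rangle.$$

*Then, for small $s$ and $t$, $S_{ij}(s,t)$ is zero if $s=t$ and positive otherwise.*

**Proof.** Both partial derivatives of $S_{ij}$ vanish on the diagonal, so $S_{ij}(t,t)=0$. Let $g(s,t)=\partial_s\,d(u_i(s),u_j(t))$. Then $\partial_sS_{ij}(s,t)=g(s,s)-g(s,t)$. Near the origin $g$ is strictly increasing in its second argument, so this derivative has the sign of $s-t$. □

**Lemma 10.** *Let $(u_1,u_2,u_3)$ be a triangle with three regular sides. Suppose that there are vectors $\xi_i$ at $u_i$ such that, for all distinct $i,j,k$,*

$$\langle\xi_i,p_{ij}-p_{ik}\rangle=0,\qquad Q(\xi_i,\xi_j)>0.$$

*Then the triangle extends to a sliding triangle.*

**Proof.** The nonzero vectors $p_{ij}-p_{ik}$ depend smoothly on the triple. We can therefore extend $(\xi_1,\xi_2,\xi_3)$ to a smooth vector field near the given point of $M^3$, preserving the orthogonality conditions. Follow its integral curve. Starting from the radii, define $r_i(t)$ by $r_i'=\langle\xi_i,p_{ij}\rangle=\langle\xi_i,p_{ik}\rangle$. Lemma 9 applies to every side. It shows that the $r_i(t)$ remain the radii and that (4) holds. □

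On a surface, Lemma 10 requires the two ends of each side to move off it in opposite normal directions. This can be arranged when the triangle reverses orientation.

**Lemma 11.** *Every nonorientable surface contains a sliding triangle.*

**Proof.** Fix a point $u_1$. Join its two lifts in the orientation double cover by a minimizing geodesic. The projection $\gamma:[0,L]\to M$ is a shortest orientation reversing loop based at $u_1$. Both halves of $\gamma$ are minimizing. Indeed, a shorter path from $u_1$ to $\gamma(L/2)$ would form a shorter orientation reversing loop with one of them.

For small $\varepsilon>0$, put $u_2=\gamma(L/2-\varepsilon)$ and $u_3=\gamma(L/2+\varepsilon)$. The three arcs of $\gamma$ are the regular sides of a triangle, and $p_{13}-p_{12}=\gamma'(L)+\gamma'(0)\ne0$.

Let $N$ be a continuous unit normal along $\gamma$. Let $J$ be the quarter turn at $u_1$ with $N(0)=J\gamma'(0)$. Since $\gamma$ reverses orientation, $N(L)=-J\gamma'(L)$. Set

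$$\xi_1=J(\gamma'(0)+\gamma'(L)),\qquad\xi_2=-N(L/2-\varepsilon),\qquad\xi_3=N(L/2+\varepsilon).$$

The orthogonality conditions of Lemma 10 hold, and

$$\langle\xi_1,N(0)\rangle=-\langle\xi_1,N(L)\rangle=1+\langle\gamma'(0),\gamma'(L)\rangle>0.$$

The normal components at the two ends of each side thus have opposite signs. By (F2), Lemma 10 applies. □

In the orientable case we use instead a side that is realized by two geodesics.

**Lemma 12.** *Every orientable surface that is not homeomorphic to a subset of $S^2$ contains a sliding triangle.*

**Proof.** We choose the initial triangle in two steps. The first is the familiar three-path argument for shortest cycles (cf. [14]).

**Claim 1.** *There is a simple closed geodesic $\gamma$, of length $L$, such that $M\setminus\gamma$ is connected. Its two halves are the only minimizing geodesics between $y_1=\gamma(0)$ and $y_2=\gamma(L/2)$, and these points are conjugate along neither half.*

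**Proof.** An orientable surface that is separated by each of its simple closed curves is homeomorphic to a subset of $S^2$ (see [11]). Hence $M$ has a nonseparating simple closed curve $\beta$. Call a loop *odd* if its intersection number with $\beta$ is odd. Odd loops exist, and each meets the compact set $\beta$. By completeness and the Arzelà–Ascoli theorem there is a shortest one, $\gamma$. Every shortest odd loop is a smooth closed geodesic.

A path $\tau$ between two points of $\gamma$ forms an odd loop with one of the two arcs between them. It is therefore at least as long as the other arc. Consequently $\gamma$ is simple and its halves are minimizing. If $\tau$ is a minimizing geodesic between $y_1$ and $y_2$, the odd loop just described has length $L$. It is then a smooth geodesic, so $\tau$ is the other half of $\gamma$.

The path $\gamma|_{[0,L]}$ is shortest in its homotopy class with fixed ends, so no interior point is conjugate to its start. The same holds for its reverse. Finally, an odd simple loop cannot separate $M$. □

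Let $\ell_+$ and $\ell_-$ be the length functions supplied by (F1) for the first and second halves of $\gamma$. Near $(y_1,y_2)$ we have $d=\min(\ell_+,\ell_-)$. Denote the gradients of $\ell_\pm$ in the two arguments by $p_{12}^\pm$ and $p_{21}^\pm$. Given an orientation, let $J$ be the counterclockwise quarter turn.

**Claim 2.** *For one of the orientations of $M$, there is a triangle $(u_1,u_2,u_3)$, with $(u_1,u_2)$ in the above neighborhood, such that:*

(i) *$\ell_+(u_1,u_2)=\ell_-(u_1,u_2)$, and the other two sides are regular;*

(ii) *each of the triples $(p_{13},p_{12}^+,p_{12}^-)$ and $(p_{23},p_{21}^+,p_{21}^-)$ consists of distinct vectors in counterclockwise order.*

**Proof.** Extend $\gamma'$ to a smooth unit field $T$ near $y_1$ and $y_2$, and put $N=JT$. At $(y_1,y_2)$,

$$p_{12}^\pm=\mp T,\qquad p_{21}^\pm=\pm T.\tag{5}$$

A geodesic from a point outside $\gamma$ cannot arrive tangent to $\gamma$. Consider the points of $M\setminus\gamma$ having a minimizing geodesic that arrives at $y_1$ with positive $N$-component, and those having one that arrives with negative $N$-component. These two sets are nonempty, are closed in $M\setminus\gamma$, and cover it. By connectedness they have a common point $q$.

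Take a minimizing geodesic from $q$ to $y_2$, with arrival velocity $w_2$. Choose the orientation so that $\langle w_2,N\rangle<0$. By the choice of $q$, some minimizing geodesic from $q$ arrives at $y_1$ with a velocity $w_1$ satisfying $\langle w_1,N\rangle>0$.

We now move $y_1$ and $y_2$ so that *all* minimizing geodesics from $q$ have these signs. By (5), the gradient of $\ell_+-\ell_-$ at $(y_1,y_2)$ is $(-2T,2T)$. Its zero set therefore contains a smooth curve $(u_1(\varepsilon),u_2(\varepsilon))$ leaving $(y_1,y_2)$ with velocity $(-N,N)$. Let $w$ be the arrival velocity of any minimizing geodesic from $q$ to $u_1(\varepsilon)$, where $\varepsilon>0$. Two applications of (F3) give

$$\begin{aligned}d(q,u_1(\varepsilon))&\le d(q,y_1)-\varepsilon\langle w_1,N\rangle+O(\varepsilon^2),\\ d(q,y_1)&\le d(q,u_1(\varepsilon))+\varepsilon\langle w,N\rangle+O(\varepsilon^2).\end{aligned}$$

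Thus $\langle w,N\rangle\ge\langle w_1,N\rangle-O(\varepsilon)$. Likewise, every arrival velocity at $u_2(\varepsilon)$ has $N$-component at most $\langle w_2,N\rangle+O(\varepsilon)$.

Put $\kappa=\frac12\min_i|\langle w_i,N\rangle|$, and fix a sufficiently small $\varepsilon$. The minimizing geodesics from $q$ then arrive with $N$-component greater than $\kappa$ at $u_1$, and less than $-\kappa$ at $u_2$. The four vectors $p_{12}^\pm,p_{21}^\pm$ are close to their values in (5), with $N$-components smaller than $\kappa$ in absolute value.

Since limits of minimizing geodesics are minimizing, the same strict bounds hold for all starting points near $q$. Choose such a point $u_3$ forming regular pairs with both $u_1$ and $u_2$. This gives (i), and the bounds together with (5) give (ii). They also show that $p_{13}$ is parallel to neither $p_{12}^+$ nor $p_{12}^-$. Hence no minimizing geodesic contains all three points, and they form a triangle. □

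Near this triple, define a smooth vector field $(\xi_1,\xi_2,\xi_3)$ on $M^3$ by

$$\langle\xi_1,p_{13}-p_{12}^\pm\rangle=\pm1,\qquad\langle\xi_2,p_{23}-p_{21}^\pm\rangle=\mp1,\qquad\xi_3=J(p_{32}-p_{31}).\tag{6}$$

The equations for $\xi_1$ and $\xi_2$ have unique solutions, because three distinct points of a circle are not collinear. Follow the integral curve through the triple. Starting from the radii, define $r_i(t)$ by

$$r_1'=\langle\xi_1,p_{13}\rangle,\qquad r_2'=\langle\xi_2,p_{23}\rangle,\qquad r_3'=\langle\xi_3,p_{31}\rangle=\langle\xi_3,p_{32}\rangle.$$

Consider first the side $u_1u_2$. We have $S_{12}=\max(S^+,S^-)$, where

$$S^\pm(s,t)=r_1(s)+r_2(t)-\ell_\pm(u_1(s),u_2(t)).$$

By (6), $\partial_sS^\pm=\pm1$ and $\partial_tS^\pm=\mp1$ on the diagonal. Together with (i), this shows that both functions vanish there. Near the origin it follows that $S^+>0$ for $s>t$ and $S^->0$ for $s<t$. Thus $S_{12}$ is zero on the diagonal and positive off it.

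For the other sides we determine the signs of the normal components. Write $\xi_1=\mu p_{13}+\nu Jp_{13}$. Let $\theta_\pm$ be the counterclockwise angle from $p_{13}$ to $p_{12}^\pm$. By (ii), $0<\theta_+<\theta_-<2\pi$. We have

$$\langle\xi_1,p_{13}-p_{12}^\pm\rangle=(1-\cos\theta_\pm)\big(\mu-\nu\cot(\theta_\pm/2)\big),$$

so (6) gives $\nu\cot(\theta_+/2)<\mu<\nu\cot(\theta_-/2)$. The cotangent decreases on $(0,\pi)$, and therefore $\nu<0$. At $u_2$ the signs in (6) are reversed, and the same computation gives $\langle\xi_2,Jp_{23}\rangle>0$.

Direct the two regular sides from $u_1$ to $u_3$ and from $u_3$ to $u_2$, and take $J$ times the velocity as the normal. The normals at $u_1$ and $u_2$ are $-Jp_{13}$ and $Jp_{23}$, so $\xi_1$ and $\xi_2$ have positive normal components. The two normals at $u_3$ are $Jp_{31}$ and $-Jp_{32}$. The component of $\xi_3$ along each is $\langle p_{31},p_{32}\rangle-1<0$.

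By (F2), $Q(\xi_1,\xi_3)>0$ and $Q(\xi_2,\xi_3)>0$, and Lemma 9 applies to both sides. Hence the $r_i(t)$ are the radii and (4) holds. This completes the proof of the lemma. □

### 2.4. Higher dimensions

The failure of integrality in Euclidean $R^3$ is known from [13, Example 20]. To obtain every vertex $x^H$ we need a sliding triangle.

**Lemma 13.** *Every Euclidean space of dimension at least three contains a sliding triangle.*

**Proof.** Take an equilateral triangle with unit sides. Let $e_i$ be the inward unit bisector at $u_i$, and let $e$ be a unit vector orthogonal to the plane of the triangle. With $\varphi_i=2\pi i/3$, put

$$\xi_i=2\cos\varphi_i\,e_i+\sin\varphi_i\,e.$$

This vector is orthogonal to $p_{ij}-p_{ik}$. If $N$ is the inward unit normal of a side at $u_i$, the component of $\xi_i$ orthogonal to that side is $\cos\varphi_i\,N+\sin\varphi_i\,e$. By (F2), $Q(\xi_i,\xi_j)=-\cos(2\pi/3)>0$, and Lemma 10 applies. □

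**Proof of Theorem 7.** Manifolds of dimension at most one embed in $S^2$. For surfaces use Lemmas 8, 11 and 12.

In higher dimensions fix $y\in M$. By Lemmas 8 and 13, there are points $a_1,\dots,a_n$ in the tangent space at $y$ for which $x^H$ is the unique optimum. As $\varepsilon\to0$,

$$\varepsilon^{-1}d(\exp_y\varepsilon a_i,\exp_y\varepsilon a_j)\to|a_i-a_j|.$$

A unique optimum over a polytope persists under small changes of the objective. We may therefore take $v_i=\exp_y\varepsilon a_i$ with $\varepsilon$ small. □

## 3. Nonplanar spaces with the integrality property

One might expect Theorem 7 to extend to all geodesic metrics on surfaces. It fails already for polyhedral ones.

**Theorem 14.** *Every closed connected surface has a polyhedral metric, obtained by gluing finitely many unit equilateral triangles, that has the integrality property.*

**Proof.** For the sphere, take the boundary of a regular tetrahedron and apply Theorem 3. Any other closed surface $\Sigma$ is obtained from a $2k$-gon by identifying its sides in pairs, so that all corners become one point $c$. The sides become a graph $\Gamma$ consisting of $k$ loops at $c$. Divide each loop into 19 edges. In the polygon, join all corners and division points to an interior point $o$, and make each resulting triangle a unit equilateral triangle.

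Let $h(y)$ be the Euclidean distance from $y$ to $o$ within a triangle containing $y$. This function is well defined and 1-Lipschitz, so $h(y)=d(o,y)$. For $y\ne o$, let $\bar y\in\Gamma$ be its radial projection from $o$. Measure length on $\Gamma$ by the angle subtended at $o$, which is the same in the two triangles at an edge. Let $\theta$ be the resulting metric on $\Gamma$. Each loop has length $19\pi/3>6\pi$.

Call $y$ and $y'$ *close* if $d(y,y')<h(y)+h(y')$. No point is close to $o$.

**Claim.** *If $y$ and $y'$ are close, then every point of a shortest path between them is close to both, and $\theta(\bar y,\bar y')<\pi$.*

**Proof.** If a point $q$ of the path is not close to $y$, then

$$d(y,y')=h(y)+h(q)+d(q,y')\ge h(y)+h(y'),$$

a contradiction. The same applies to $y'$.

Map $o$ to the origin of the plane, and every other point $q$ to the point with polar coordinates $(h(q),\min\{\theta(\bar y,\bar q),\pi\})$. This map does not increase length in any triangle, so it does not increase distances. If $\theta(\bar y,\bar y')\ge\pi$, the images of $y$ and $y'$ are at distance $h(y)+h(y')$, again a contradiction. □

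Suppose that $\Sigma$ contains an obstruction, with cycles $C$ and $D$. Call a node $v$ of these cycles *small* if $z_v\le h(v)$. Every edge $vv'$ of the cycles has a small end, since $z_v+z_{v'}=d(v,v')\le h(v)+h(v')$. A small node of $C$ and a small node of $D$ are close, since their slack is positive. Fix a small node $u_0\in C$. By the claim, all small nodes project to points at distance less than $2\pi$ from $\bar u_0$.

We choose a short path $P_{uv}$ for each $u\in C$, $v\in D$. If $h(u)+h(v)<z_u+z_v$, use the two radial segments through $o$. Otherwise $u$ and $v$ are close and at least one of them is small, and we use a shortest path. By the claim, that path avoids $o$ and projects into the ball of radius $3\pi$ about $\bar u_0$.

This ball meets each loop of $\Gamma$ in a set of length at most $6\pi$. On each loop choose a point outside the ball, different from $c$ and from the projections of the nodes. Let $B$ consist of $o$ and all points projecting to these $k$ points. The paths $P_{uv}$ meet $B$ at most in $o$.

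The set $B$ cuts the polygon into $2k$ sectors, one at each corner. These sectors fit together around $c$, so $\Sigma\setminus B$ is an open disk. Collapsing $B$ to a point therefore maps $\Sigma$ continuously onto $S^2$. This map is injective on the union of the paths, contrary to Lemma 2. Hence there is no obstruction, and Lemma 1 completes the proof. □

**Remark 15.** Deleting the vertices of this triangulation leaves a smooth flat surface. Distances between the remaining points do not change, since a path can avoid the vertices at arbitrarily small cost. Thus completeness cannot be omitted from Theorem 7 either.

The same method shows that Theorem 6 does not hold for each fixed choice of lengths.

**Example 16.** Obtain $\Gamma$ from $K_5$ by dividing each edge into seven edges, so that its girth is 21. Join a new node $o$ to all nodes of $\Gamma$, and give every edge unit length. This nonplanar network has the integrality property.

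To see this, let $h=d(o,\cdot)\le3/2$, and project each spoke, apart from $o$, to its end in $\Gamma$. A shortest path between close points avoids $o$ and has length less than 3. Given an obstruction, fix one shortest path to $o$ from each of its nodes, and use these in place of the radial segments above. The remaining paths $P_{uv}$ project into a ball of radius 9 in $\Gamma$.

The edges of $\Gamma$ meeting that ball lie in a ball of radius 10, and hence form a forest. Every other edge of $\Gamma$ has an interior point missed by all the paths, because each fixed path to $o$ runs to a nearest end of its edge. The union of the paths therefore lies in a forest together with spokes to $o$. Such a network is planar, contrary to Lemma 2.

## 4. The roommates problem

Consider the roommates game of [13] with $b=(1,\dots,1)$. The players are the points of $V$, and the value $f(S)$ of a coalition $S$ is the maximum total length of a matching on $S$. The *core* consists of the allocations of $f(V)$ that give each coalition $S$ at least $f(S)$.

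We use two known results. The core is nonempty if and only if (1) has an integer optimal solution [5]. Also, the number of players whose removal leaves a nonempty core is at least the minimum number of odd cycles in the support of a basic optimal solution of (1) (Koh and Sanità [10]).

By the proof of Theorem 6, a connected network is planar if and only if, for all edge lengths, all its games with an even number of players have a nonempty core. For manifolds, six players suffice to decide planarity.

**Theorem 17.** *For a smooth, complete, connected Riemannian manifold $M$ without boundary, the following are equivalent.*

(i) *$M$ is homeomorphic to a subset of $S^2$.*

(ii) *$M$ has the integrality property.*

(iii) *Every roommates game in $M$ with an even number of players has a nonempty core.*

(iv) *For any six distinct points $u_1,u_2,u_3,v_1,v_2,v_3$ of $M$,*

$$\frac12\sum_{i<j}\big(d(u_i,u_j)+d(v_i,v_j)\big)\le f(\{u_1,u_2,u_3,v_1,v_2,v_3\}).$$

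*If these conditions hold, every game in $M$ has a nonempty core after the removal of at most one player. If they fail, then for every $k$ there is a game in $M$ with $3k$ players from which at least $k$ must be removed.*

**Proof.** Theorem 3 shows that (i) implies (ii), and the criterion of [5] shows that (ii) implies (iii). The left hand side in (iv) is the value of a feasible solution of (1), so the same criterion shows that (iii) implies (iv). If (i) fails, Theorem 7, with $H$ a pair of triangles, gives six points violating (iv).

Under (iii), removing at most one player leaves an even number of players, and hence a nonempty core. If (i) fails, apply Theorem 7 with $H$ a union of $k$ triangles. The unique optimum has $k$ odd cycles, and the bound of [10] applies. □

**Remark 18.** No game with $3k$ players requires more than $k$ removals. Take a basic optimal solution of (1) and an optimal solution $z$ of (2), and remove one node from each of the at most $k$ odd cycles. The remaining support contains a matching of tight edges that covers every remaining node with $z_v>0$. By complementary slackness this matching is optimal for the reduced problem (1). Thus every manifold violating the conditions of Theorem 17 attains the worst possible case.
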